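# A square-root law for pointwise additive regression with honest forest neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

SILO predicts by fitting a linear model to the neighborhood that a random forest assigns to a test point. It is known to be consistent. We ask how fast it can converge when the forest is chosen as well as possible. We take uniform predictors in fixed dimension $p\ge 8$, Gaussian noise, and additive regression functions with $\beta$-smooth components, and we allow all honest axis-aligned forests whose leaf sizes diverge. The worst-case mean square error at a point is at least of order $n^{-2\beta/(2\beta+r)}$ with $r=\lceil 4\sqrt{p/3}\,\rceil-7$, even if the forest knows the regression function. An explicit forest, built for that point, attains the rate with $r=\lceil 4\sqrt{p/3}\,\rceil$. Without the linear fit, no such forest improves on $r=p$. Local quadratic models cannot reach the univariate rate $r=1$. For large $p$, local cubic models reach it throughout an interior cube with a single forest, and we find, up to logarithms, how many workers this rate permits.

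## 1 INTRODUCTION

Nonparametric regression in more than a few dimensions is feasible only when an estimator can exploit structure. Local models are simple to fit and to distribute, but the structure they can exploit depends on their neighborhoods. Bloniarz, Wu, Yu and Talwalkar [1] proposed to learn the neighborhoods with a random forest [2] and to fit a linear model at prediction time. They proved that this method, SILO, is consistent, and observed that it improves on the forest alone. They left open how far it can be parallelized.

However, consistency does not tell us what the local model adds. Additive regression functions are a natural test. They can be estimated at the univariate rate even when all $p$ predictors matter [3], whereas an honest tree with leaf averages pays for every relevant predictor [4]. It is not evident that a local linear fit can change this, since the components are nonlinear and a leaf that resolves all of them must be small in every direction.

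In this work, we show that it can, and we determine by how much. For smoothness $\beta$, we say that the rate $n^{-2\beta/(2\beta+r)}$ has *effective dimension* $r$. Put

$$r_*=\big\lceil 4\sqrt{p/3}\,\big\rceil .$$

Our results concern worst-case risk over additive functions, with uniform predictors, fixed $p\ge8$, Gaussian noise, and honest axis-aligned forests with diverging leaf sizes. They are the following:

- We prove a lower bound for every splitting rule and every number of trees. The effective dimension is at least $p$ for local constant models, $r_*-7$ for local linear models, and $2$ for local quadratic models.
- For any given test point, we construct a forest on which SILO has effective dimension at most $r_*$.
- For sufficiently large $p$, we construct one forest on which local cubic models have effective dimension $1$ at all points of an interior cube.
- We prove these bounds in the distributed setting. For the cubic construction they give the largest admissible number of workers up to a factor $\log^2 n$.

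## 2 LOCAL MODELS WITH FOREST WEIGHTS

There are $W$ workers, each holding $N$ training points and $K$ trees, and $n=NW$. The serial setting is $W=1$. A test point $\mathbf x$ lies in one leaf of each of the $M=WK$ trees. These leaves are rectangles $B_1,\dots,B_M$, which we regard as closed.

Let $P_b$ be the uniform distribution on $B_b$. Let $\hat P_b$ be the empirical distribution of the worker's training points in $B_b$, possibly after subsampling without replacement. Then $\hat P=M^{-1}\sum_b\hat P_b$ puts the forest weight $w_i$ on the $i$th training point.

Write $\mathcal P_d$ for the polynomials of total degree at most $d$. The prediction is

$$\hat g(\mathbf x)=\hat q(\mathbf x),\qquad \hat q=\arg\min_{q\in\mathcal P_d}\sum_i w_i\,(y_i-q(\mathbf x_i))^2 .\tag{1}$$

The choice $d=0$ averages ordinary forests, and $d=1$ is SILO as in Algorithm 1 of [1]. We truncate predictions to $[-p,p]$, which will contain the range of the regression function. We predict $0$ if a leaf is empty or the fit is not unique.

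### 2.1 Known rates

Friedberg et al. [5] proved rates and a central limit theorem for local linear forests with a ridge penalty. Zhang, Ji and Bradic [6] obtained minimax rates over Hölder classes with local polynomial forests. These rates make no use of additivity.

The closest lower bound is that of Tan, Agarwal and Yu [4]. On additive functions with $s$ nonconstant $C^1$ components, a single honest tree with leaf averages has integrated risk at least of order $n^{-2/(s+2)}$. Their bound holds for each fixed function. Ours is a worst-case bound, but it covers ensembles and local polynomial fits.

### 2.2 Local models as signed ensembles

We use the equivalent kernel of local regression [7]. Let $\ell\in\mathcal P_d$ satisfy $\hat P(\ell q)=q(\mathbf x)$ for all $q\in\mathcal P_d$. Before truncation, the prediction is $\sum_i w_i\ell(\mathbf x_i)y_i$, and

$$\hat P\ell=1,\qquad \hat P\ell^2=\ell(\mathbf x).\tag{2}$$

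Thus tree $b$ receives the weight $\hat P_b\ell/M$, which may be negative.

Informally, this explains the square root. Each of the $p$ components must be resolved by trees of total weight one. If a tree resolves only $r$ coordinates, the positive weights must sum to at least $p/r$. Because every leaf is a rectangle containing $\mathbf x$, a linear fit can produce positive weights summing to only about $\sqrt{3p}/4$. Hence $r$ must be at least about $4\sqrt{p/3}$.

To attain this value, the negative weights must also cancel the bias in all unresolved coordinates. The fit then acts like marginal integration [8], although it is an ordinary weighted linear regression.

## 3 LIMITS OF SUPERVISED NEIGHBORHOODS

Let $\beta>0$ and $\beta_0=\lceil\beta\rceil-1$. The class $\mathcal A_\beta$ consists of the functions $g(\mathbf u)=\sum_{j=1}^p g_j(u_j)$ on $[0,1]^p$ such that the derivatives of $g_j$ of orders $0,\dots,\beta_0$ are bounded by $1$ and

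$$|g_j^{(\beta_0)}(t)-g_j^{(\beta_0)}(t')|\le|t-t'|^{\beta-\beta_0}.$$

Throughout, $p\ge8$ is fixed and $n\to\infty$. The numbers $N$, $W$ and $K$ may vary with $n$.

**Assumption 1.** *The training data are i.i.d., with $\mathbf x_i$ uniform on $[0,1]^p$ and $y_i=g(\mathbf x_i)+\sigma\epsilon_i$. Here $g\in\mathcal A_\beta$, $\sigma>0$, and $\epsilon_i$ is standard normal and independent of $\mathbf x_i$.*

**Assumption 2** (honesty). *The leaves and the subsample indices are jointly independent of the training data. They may depend on a separate dataset, on the test point, and on $g$ itself.*

**Assumption 3.** *For some $k_n\to\infty$, each of $\hat P_1,\dots,\hat P_M$ is based on at least $k_n$ points with probability tending to one, uniformly over $g$ and over the test points considered.*

Assumptions 2 and 3 correspond to those with the same numbers in [1]. We omit Assumption 4 of [1], which requires the variation of $g$ over each leaf to vanish. Neither of our constructions satisfies it.

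### 3.1 A lower bound for all honest forests

Let $\Lambda_d(m)=\sum_\gamma\prod_j(2\gamma_j+1)$, where the sum is over multi-indices $\gamma$ of length $m$ with $|\gamma|\le d$. Set $\Lambda_d(0)=1$, and define

$$\Phi_d(m)=3m+\sqrt{m(\Lambda_d(m)-1)}+\sqrt{m(m+1)\Lambda_d(p)} .$$

**Theorem 1.** *Let $r\ge1$ be an integer with $\Phi_d(r-1)<4p$. There is $c=c(p,d,\beta,\sigma)>0$ with the following property. For each $\mathbf x_0\in[0,1]^p$ there are functions $g_n\in\mathcal A_\beta$ such that, under Assumptions 1–3 with $g=g_n$, every forest satisfies*

$$E\big(\hat g(\mathbf x_0)-g_n(\mathbf x_0)\big)^2\ge c\left(n^{-2\beta/(2\beta+r)}+N^{-2\beta/r}\right)\tag{3}$$

*for all large $n$. If Assumption 3 holds over the whole cube, the integrated mean square error obeys the same bound. In particular, one may take*

- *$r=p$ for $d=0$;*
- *$r=\max(2,r_*-7)$ for $d=1$;*
- *$r=2$ for $d=2$;*
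- *$r=1$ for any $d$.*

**Remark 1.** The bound also holds without truncation. Moreover, the proof uses (2) only through $\hat P\ell=1$ and $\hat P\ell^2\le\ell(\mathbf x)$. Both relations hold under a deterministic ridge penalty on the slopes, as in [5], so such a penalty does not help.

### 3.2 A matching forest for local linear models

**Theorem 2.** *Let $d=1$, let Assumption 1 hold, and suppose $N/\log^2n\to\infty$. Put $r'=\max(r_*,\beta+1)$. For each $\mathbf x\in[0,1]^p$ there is a data-independent random forest with $K=N$, satisfying Assumptions 2 and 3 at $\mathbf x$, such that*

$$\sup_{g\in\mathcal A_\beta}E\big(\hat g(\mathbf x)-g(\mathbf x)\big)^2\le C\left(n^{-2\beta/(2\beta+r_*)}+\Big(\frac{\log^2n}{N}\Big)^{2\beta/r'}\right)$$

*for all large $n$, where $C=C(p,\beta,\sigma)$.*

The best pointwise effective dimension of serial SILO therefore lies between $r_*-7$ and $r_*$, for every $p\ge8$ and every $\beta>0$. For example, when $p=90$ we have $\Phi_1(16)<360$. The effective dimension then lies between $17$ and $22$, against at least $90$ for ordinary forests.

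**Remark 2.** The forest in Theorem 2 is built for the test point, as case-specific forests are [9]. It shows that the pointwise bound (3) is nearly tight. We do not know whether one forest can give local linear models this rate at all test points.

### 3.3 One forest for local cubic models

**Theorem 3.** *Let $d=3$ and $\eta\in(0,1/2)$, let Assumption 1 hold, and suppose $N/\log^2n\to\infty$. There is $p_0=p_0(\beta,\eta)$ such that the following holds for $p\ge p_0$. There is a random forest with $K=N$, independent of the data and of the test point, that satisfies Assumptions 2 and 3 on $[\eta,1-\eta]^p$ and has*

$$\sup_{g\in\mathcal A_\beta}\ \sup_{\mathbf x\in[\eta,1-\eta]^p}E\big(\hat g(\mathbf x)-g(\mathbf x)\big)^2\le C\left(n^{-2\beta/(2\beta+1)}+\Big(\frac{\log^2n}{N}\Big)^{2\beta}\right)$$

*for all large $n$, where $C=C(p,\beta,\sigma,\eta)$.*

The first term is the minimax rate for a single predictor [10]. By Theorem 1, three is the smallest degree that can attain it. All proofs appear in the supplementary material below.

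## 4 DISTRIBUTED ESTIMATION

The second term in (3) depends only on the amount of data per worker. It arises because a worker cannot fill a leaf of volume below $1/N$, and adding workers does not reduce it.

For averaged forests, this floor is at least of order $N^{-2\beta/p}$. Pooling the sufficient statistics of a linear fit lowers it. When $r_*>7$ and $\beta\le r_*-1$, the pointwise floor for the best forest lies between the orders $N^{-2\beta/(r_*-7)}$ and $(\log^2n/N)^{2\beta/r_*}$.

For cubic models the exponents agree. Substituting $N=n/W$ in Theorems 1 and 3 gives the following.

**Corollary 1.** *Let $d=3$ and $p\ge p_0(\beta,\eta)$, and impose Assumptions 1–3. The worst-case rate $n^{-2\beta/(2\beta+1)}$ is attainable on $[\eta,1-\eta]^p$ if $W\le n^{2\beta/(2\beta+1)}/\log^2n$. No forest attains it, at any test point, if $W/n^{2\beta/(2\beta+1)}\to\infty$.*

## 5 CONCLUSION

For additive models with uniform predictors, adding a local linear fit to an honest forest lowers the best pointwise effective dimension from at least $p$ to $4\sqrt{p/3}+O(1)$. No honest splitting rule improves on this. Since the matching forest ignores the responses, knowledge of the regression function is worth at most seven dimensions when $\beta$ is known.

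Signed combinations of forests were used for debiasing by Cattaneo, Klusowski and Underwood [11], who specify the coefficients directly. Recent work of Mahler [12] separates averages of randomly grown trees from a joint ridge refit of all their nodes. In our setting the forest weights are nonnegative, and any signs must come from one small least squares problem.

Our forests are designed rather than grown by CART, and the constants may grow exponentially with $p$. It remains to find the best integrated risk of SILO with one forest, and the effective dimension of local quadratic models.

## SUPPLEMENTARY MATERIAL

Constants $c,C>0$ may change from line to line. They never depend on $n$, $N$, $h$, $g$ or the test point.

## A PROOF OF THEOREM 1

Put $m=r-1$ and $\Lambda=\Lambda_d(p)$, and define $\Delta>0$ by $4\Delta=p-\Phi_d(m)/4$. Since $\Phi_d(m)\ge4m$, we have $m<p$.

**The regression function.** Choose $\varepsilon\in(0,1/4)$ with $p\sqrt{8\varepsilon\Lambda}\le\Delta$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, equal to $1$ within $\varepsilon$ of the integers and to $0$ farther than $2\varepsilon$ from them. Set

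$$h=\max\big(n^{-1/(2\beta+r)},N^{-1/r}\big),\qquad \varphi_j(\mathbf u)=\varphi\Big(\frac{u_j-x_{0j}}h\Big),\qquad f=\sum_{j=1}^p\varphi_j .$$

For a small constant $c_0\in(0,1/2]$, the function $g_n=c_0h^\beta f$ lies in $\mathcal A_\beta$. The set $\{f=p\}$ contains $\mathbf x_0$ and has volume at least $\varepsilon^p$. It therefore suffices to bound the risk below by $ch^{2\beta}$, uniformly over test points $\mathbf x$ in this set.

**Good leaves.** Write $\|\cdot\|_b$ for the norm of $L^2(P_b)$. The tensor Legendre polynomials $e_\gamma$, $|\gamma|\le d$, form an orthonormal basis of $\mathcal P_d$ in this norm. They satisfy $e_\gamma^2\le\prod_j(2\gamma_j+1)$ on $B_b$.

Call leaf $b$ *good* if $|\hat P_bF-P_bF|\le k_n^{-1/4}$ for all $F$ of the form $e_\gamma e_{\gamma'}$ or $e_\gamma f$. Given the forest and the number of points in a leaf, those points are i.i.d. from $P_b$. By Chebyshev's inequality, a leaf has at least $k_n$ points and is bad with probability at most $Ck_n^{-1/2}$.

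By Markov's inequality and Assumption 3, the following event has probability tending to one, uniformly in $\mathbf x$: all leaves have at least $k_n$ points, and the fraction of bad leaves is at most $k_n^{-1/4}$. We work on this event, where all $o(1)$ terms have deterministic bounds. The fit is unique for large $n$, because one good leaf already has a nonsingular Gram matrix.

Write $\langle\cdot\rangle$ for $M^{-1}$ times the sum over good leaves. Expanding $\ell$ in the Legendre basis shows that, on a good leaf,

$$\hat P_b\ell^2=(1+o(1))\|\ell\|_b^2,\qquad |(\hat P_b-P_b)\ell|+|(\hat P_b-P_b)(\ell f)|=o(1)\|\ell\|_b .\tag{4}$$

Assign to each leaf a set $T_b$ of $m$ coordinates. Split the Legendre expansion as $\ell=\ell_b^0+\ell_b^1+\ell_b^2$. Here $\ell_b^0=P_b\ell$ is the constant term, $\ell_b^1$ collects the other terms involving only coordinates in $T_b$, and $\ell_b^2$ is the rest. Put

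$$\Psi_b=m(\ell_b^0)_++\tfrac12\sqrt m\,\|\ell_b^1\|_b\ge0 .$$

**Lemma 1.** *We have $\hat P\ell^2\le\Lambda+o(1)$ and $\langle\Psi_b\rangle\le\Phi_d(m)/4+o(1)$.*

*Proof.* Let $U=(U_0,U_1,U_2)$ with $U_i=\langle\|\ell_b^i\|_b^2\rangle^{1/2}$, and let

$$v=\Big(1,\ \sqrt{\Lambda_d(m)-1},\ \sqrt{\Lambda-\Lambda_d(m)}\Big),\qquad |v|^2=\Lambda .$$

Since $\mathbf x\in B_b$, Cauchy–Schwarz gives $\ell(\mathbf x)\le\sum_iv_i\|\ell_b^i\|_b$. Averaging over good leaves and using (2) and (4),

$$(1-o(1))|U|^2\le\hat P\ell^2\le\ell(\mathbf x)\le(1+o(1))\,v\cdot U .$$

Hence $|U|\le\sqrt\Lambda+o(1)$, which proves the first claim. Completing the square gives

$$|U-v/2|\le\sqrt\Lambda/2+o(1).\tag{5}$$

By Cauchy–Schwarz, the bad leaves contribute $o(1)$ to $\hat P|\ell|$. So $\langle\ell_b^0\rangle=1+o(1)$ by (2) and (4). Since $t_+=(t+|t|)/2$, it follows that

$$\langle\Psi_b\rangle\le\tfrac m2+\tfrac12\big(mU_0+\sqrt m\,U_1\big)+o(1).$$

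By (5),

$$mU_0+\sqrt m\,U_1\le\tfrac12\Big(m+\sqrt{m(\Lambda_d(m)-1)}+\sqrt{m(m+1)\Lambda}\Big)+o(1).$$

The second claim follows. ∎

**Bias.** Call a leaf *narrow* if at least $r$ of its sides are shorter than $h$. For any other leaf, choose $T_b$ to contain all coordinates whose sides are shorter than $h$. For narrow leaves, choose $T_b$ arbitrarily.

Consider a leaf that is not narrow. Under $P_b$, the sum $\sum_{j\in T_b}\varphi_j$ has mean in $[0,m]$, has variance at most $m/4$ by independence, and is orthogonal to $\ell_b^2$. For $j\notin T_b$ the side spans at least one period, so $\|\varphi_j\|_b^2\le8\varepsilon$. Therefore

$$P_b(\ell f)\le\Psi_b+p\sqrt{8\varepsilon}\,\|\ell\|_b .$$

Let $\nu=M^{-1}\sum_{b\text{ narrow}}\hat P_b|\ell|$. Lemma 1 and (4) give $\hat P(\ell f)\le\Phi_d(m)/4+\Delta+p\nu+o(1)$. For large $n$, then,

$$f(\mathbf x)-\hat P(\ell f)\ge2\Delta-p\nu .$$

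Given the forest and the predictors, the untruncated error is Gaussian. If $\nu\le\Delta/p$, its mean has magnitude at least $c_0\Delta h^\beta$.

**The case $h=N^{-1/r}$.** A narrow leaf has volume below $1/N$, so it holds at least $k_n$ points with probability at most $1/k_n$. By Assumption 3 and Markov's inequality, the fraction of narrow leaves tends to zero in probability. So does $\nu$, by Cauchy–Schwarz and Lemma 1. The bias bound thus holds with probability tending to one.

**The case $h=n^{-1/(2\beta+r)}$.** All narrow leaves lie in the set $\Omega$ of points within $h$ of $\mathbf x$ in at least $r$ coordinates. Its volume is at most $Ch^r$. With probability at least $1/2$, it contains at most $2Cnh^r=2Ch^{-2\beta}$ training points. If $\nu>\Delta/p$, then $\sum_{\mathbf x_i\in\Omega}w_i|\ell(\mathbf x_i)|>\Delta/p$. Cauchy–Schwarz then bounds the conditional variance $\sigma^2\sum_iw_i^2\ell(\mathbf x_i)^2$ below by $ch^{2\beta}$.

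In both cases, with probability at least $1/2-o(1)$, the absolute conditional mean or the conditional standard deviation is at least $ch^\beta$. The error then has magnitude at least $ch^\beta$ with conditional probability at least $0.3$. Since $|g_n|\le p/2$, truncation leaves an error of at least $\min(ch^\beta,p/2)$. This proves both risk bounds.

**The stated values of $r$.** Clearly $\Phi_d(0)=0$ and $\Phi_0(p-1)<4p$. For $p\ge8$,

$$\Phi_1(1)\le\Phi_2(1)=3+\sqrt8+\sqrt{9p^2+7p+2}<3p+8\le4p .$$

Finally, $\Lambda_1(m)=1+3m$. Put $t=\sqrt{3p}$ and suppose $m=r_*-8\ge0$. Then $m+\frac12<\frac43(t-\frac{39}8)$, and so

$$\Phi_1(m)\le\big(m+\tfrac12\big)\big(3+\sqrt3+\sqrt{1+t^2}\big)<\tfrac43\big(t-\tfrac{39}8\big)\big(t+\tfrac{39}8\big)<4p .\qquad∎$$

## B TOOLS FOR THE UPPER BOUNDS

We use the extrapolation coefficients of the generalized jackknife [13], as in [11]. Let $s=\lceil\beta\rceil$ and $\zeta\in(0,1)$. For $0\le i\le s$, put $a_i=\zeta^i$ and $c_i=\prod_{j\ne i}a_j/(a_j-a_i)$. Lagrange interpolation at zero gives

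$$\sum_ic_ia_i^j=\mathbb 1\{j=0\},\qquad0\le j\le s.\tag{6}$$

As $\zeta\to0$, $c_s\to1$ and the other coefficients tend to zero.

The next lemma reduces both theorems to population calculations. We use affine coordinates $\mathbf z$ that put the test point at the origin. Volumes are measured in the original cube.

**Lemma 2.** *Suppose that for each small $h$ there is a data-independent random leaf $B$ with the following properties, where $Q$ is the law of a uniform point of $B$.*

*(a) $B$ lies in a fixed bounded set of values of $\mathbf z$. Under $Q$, the Gram matrix of the monomials of degree at most $d$ has eigenvalues at least $c$.*

*(b) Some $\ell\in\mathcal P_d$ satisfies $|Q(\ell F)-F(\mathbf 0)|\le Ch^\beta$ whenever $F$ is one of these monomials or a member of $\mathcal A_\beta$ written in the coordinates $\mathbf z$.*

*(c) $E[1/\mathrm{vol}(B)]\le Ch^{-r}$ and $\Pr(\mathrm{vol}(B)<ch^{r'})\le Ch^\beta$.*

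*Let $h=\max\big(n^{-1/(2\beta+r)},(\log^2n/N)^{1/r'}\big)$ tend to zero. Give each worker $N$ trees, with leaves drawn independently and conditioned on $\mathrm{vol}(B)\ge ch^{r'}$. Under Assumption 1 and without subsampling, Assumption 3 holds and the mean square error is at most $Ch^{2\beta}$.*

*Proof.* Let $q$ be the least squares approximation of $g$ in $\mathcal P_d$ under $Q$. Its coefficients are bounded by (a), and $Q(\ell q)=Q(\ell g)$. By (b), $|q(\mathbf 0)-g(\mathbf x)|\le Ch^\beta$.

Each of the $n$ leaves has expected count at least $c\log^2n$. By Chernoff's bound, all counts exceed half their means with probability $1-o(1/n)$. This gives Assumption 3.

The entries of the normal equations are of the form $\hat PF$, where $F$ is a monomial or $y$ times a monomial. In $P_bF$ and $QF$ we replace $y$ by $g$. Let $\xi_b=\hat P_bF-P_bF$ if the count in leaf $b$ exceeds half its mean, and let $\xi_b=0$ otherwise.

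Given the leaves, $\xi_b$ is centered and has variance at most $C/(N\,\mathrm{vol}(B_b))$. Jensen's inequality within workers and independence between workers give

$$E\Big(M^{-1}\sum_b\xi_b\Big)^2\le C/(nh^r).$$

The average of the $P_bF$ has variance at most $C/n$. By (c), its mean is within $Ch^\beta$ of $QF$. Outside an event of probability $o(1/n)$, every entry therefore estimates $QF$ with mean square error at most $Ch^{2\beta}$.

By (a), the prediction is a Lipschitz function of the entries within a fixed distance of their population values. The entries leave that neighborhood with probability at most $Ch^{2\beta}$, and the truncated error never exceeds $2p$. ∎

Below we describe the law of $B$ by positive masses whose sum is bounded above and below. Dividing $Q$ by this sum and multiplying $\ell$ by it leaves $\ell\,dQ$ unchanged.

## C PROOF OF THEOREM 2

Write $r=r_*$, so that $r<p$. Choose the signs in $z_j=\pm2(u_j-x_j)$ so that $\{\mathbf z\in[0,1]^p\}$ lies in the original cube. Our leaves have the form $\prod_j[0,b_j]$, and each is a leaf of a tree with at most $2p$ splits. We will make every one-dimensional marginal of $\ell\,dQ$ a kernel of order $s$ on $[0,h]$.

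**A decreasing density.** For $t\in[0,1]$ write $v=t-\frac12$. For $L>\frac12$, define

$$\pi(t)=\frac1{1+2I}\,\frac{L-v}{L+v},\qquad I=\int_{-1/2}^{1/2}\frac{v^2\,dv}{L^2-v^2}<\frac1{12L^2-3}.$$

Separating even and odd parts shows that $\pi$ is a probability density with mean $\frac12-D$, where

$$0<D=\frac{2LI}{1+2I}<\frac{2L}{12L^2-1}.$$

Since $\pi$ decreases, Khinchin's representation expresses it as the law of a uniform point of $[0,b]$. Explicitly, $b$ has mass $\pi(1)$ at $1$ and density $-b\pi'(b)$ on $(0,1)$, so that $E[1/b]=\pi(0)$. We call this random interval a *$\pi$-side*.

Let $\Gamma_0(L)=r/2-L-(p-1)D$ and $L_0=\sqrt{p/12}>\frac12$. At $L_0$ we have $(p-1)D<2L_0$ and $r\ge8L_0$. Hence

$$\Gamma_0(L_0)>L_0.\tag{7}$$

Also $\Gamma_0(L)-L\to-\infty$ as $L\to\infty$. Let $L_1$ be the first point above $L_0$ at which $\Gamma_0(L)-L=-(L_0-\frac12)/2$. Then $\Gamma_0>\frac12$ on $[L_0,L_1]$. We keep $L$ in this interval.

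**The leaves.** Fix a small $\delta>0$, then choose $\zeta$ so that all $c_i>-\delta$, and finally let $h$ be small. There are three types of leaves. The positions of the thin sides are chosen uniformly, and the sides are then drawn independently.

- Type I has $r$ thin sides, each equal to $[0,a_ih]$ with probability proportional to $c_i+\delta$. Its other sides are $[0,1]$. Its mass is $\tau_+=(1+(s+1)\delta)\,p/(rL)$.
- Type II$_i$, for $0\le i\le s$, has one thin side $[0,a_ih]$ and $p-1$ $\pi$-sides. Its mass is $\tau_i$.
- Type III has $p$ $\pi$-sides. Its mass is $\tau_-$.

We will choose $\tau_i$, $\tau_-$ and $L$. Let $\bar t\le h$ be the mean of a thin coordinate in type I. Set

$$\ell(\mathbf z)=L+\frac{p-r}2+r\bar t-\sum_jz_j,\qquad\Gamma=\Gamma_0(L)-r\bar t .$$

Integrating $\ell$ over $z_2,\dots,z_p$ with $z_1=t$ gives the following values.

| Type | Side 1 thin | Side 1 not thin |
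|---|---|---|
| I | $L+\bar t-t$ | $L-v$ |
| II$_i$ | $-(\Gamma-\frac12+t)$ | $-(\Gamma-\frac12+D+\frac{a_ih}2+v)$ |
| III | does not occur | $-(\Gamma+v)$ |

**Thin sides.** Let $\mathsf U_i$ be the uniform distribution on $[0,a_ih]$. The thin sides contribute the following measure to the first marginal of $\ell\,dQ$:

$$\omega(dt)=\sum_i\Big[(c_i+\delta)\frac{L+\bar t-t}L-\frac{\tau_i}p\Big(\Gamma-\frac12+t\Big)\Big]\mathsf U_i(dt).$$

We require $\int t^j\,d\omega=\mathbb 1\{j=0\}$ for $0\le j\le s$. These equations are linear in the $\tau_i$. Multiply the $j$th by $(j+1)h^{-j}$ and let $h\to0$. Uniformly in $L$, the system converges to

$$\sum_i\Big[c_i+\delta-\frac{\tau_i}p\Big(\Gamma_0-\frac12\Big)\Big]a_i^j=\mathbb 1\{j=0\}.$$

This Vandermonde system is nonsingular. By (6), for small $h$ the original system has a unique solution

$$\tau_i=\frac{\delta p}{\Gamma_0-1/2}+O(h)>0,$$

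and this solution is continuous in $L$.

**The other sides.** Define $\tau_-$ by

$$\tau_-+(1-1/p)\sum_i\tau_i=(1+2I)(1-r/p)\,\tau_+ .$$

For small $\delta$ and $h$, it is bounded away from zero. By the table, the remaining part of the marginal has density

$$(1-r/p)\,\tau_+\Big[(L-v)-\frac{L-v}{L+v}\,(\bar\Gamma+v)\Big].\tag{8}$$

Here $\bar\Gamma$ is the weighted average of $\Gamma$ and the numbers $\Gamma-\frac12+D+a_ih/2$, with weights $\tau_-$ and $(1-1/p)\tau_i$. It is continuous in $L$, and $\bar\Gamma=\Gamma_0(L)+O(\delta)+O(h)$. The constant in $O(\delta)$ does not depend on $\zeta$.

By (7) and the choice of $L_1$, the difference $\bar\Gamma-L$ changes sign on $[L_0,L_1]$ when $\delta$ and then $h$ are small. Choose $L$ with $\bar\Gamma=L$. Then (8) vanishes identically.

**Applying Lemma 2.** By symmetry, every one-dimensional marginal of $\ell\,dQ$ equals $\omega$. This measure is supported on $[0,h]$ and has bounded total variation. Taylor's theorem gives (b), because linear functions are additive. Type III gives (a), since $\pi$ is bounded below.

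Type I leaves have volume at least $ch^r$, and the other types have $E[1/\mathrm{vol}(B)]\le C/h$. Markov's inequality gives (c) with $r'=\max(r,\beta+1)$. ∎

## D PROOF OF THEOREM 3

**Geometric grids.** We use randomly shifted grids, as in [14], but on a logarithmic scale. For $0<b\le\log(1+\eta)$, cut a coordinate at those points $e^{(V+i)b}$, $i\in\mathbb Z$, that lie in $[\eta/2,1]$. Here $V$ is uniform on $[0,1]$.

The cell containing $x\in[\eta,1-\eta]$ is distributed as $x\,[e^{-Vb},e^{(1-V)b}]$. In the coordinate $z=u/x-1$, the law $\pi_b$ of a uniform point of this cell does not depend on $x$. Each tree will be a product of such grids. Thus $Q$ is the same at all test points in $[\eta,1-\eta]^p$.

For $j\ge1$, direct integration gives

$$\int(1+z)^j\,d\pi_b=\frac{1-e^{-jb}}{jb}\cdot\frac{e^{(j+1)b}-1}{(j+1)(e^b-1)} .\tag{9}$$

These functions of $b$ are real analytic and equal $1$ at $b=0$. By (6) and Taylor's theorem, the measure $\omega=\sum_ic_i\pi_{a_ih}$, with $\zeta=\frac12$, satisfies

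$$\int F\,d\omega=F(0)+O(h^\beta)\tag{10}$$

for each fixed polynomial, and uniformly for the components of members of $\mathcal A_\beta$.

The constant $1$ and the functions (9) for $j=1,2$ have different growth rates. Being analytic, they are linearly independent on every interval. Choose three admissible values of $b$ at which their values form a nonsingular matrix, and let $\pi$ be the equal mixture of the three laws.

Let $e_1,e_2$ be the orthonormal polynomials of degrees $1$ and $2$ for $\pi$. Since $\int z\,d\pi_b=\sinh(b)/b-1>0$, we can choose the sign of $e_1$ so that $e_1(0)>0$. There are signed combinations $\kappa_1,\kappa_2$ of the three laws with total mass zero and $\int e_j\,d\kappa_i=\mathbb 1\{i=j\}$. For bounded $(\mu,\nu)$ and large $p$,

$$\pi^{\mu,\nu}=\pi+(\mu\kappa_1+\nu\kappa_2)/\sqrt p$$

is again a mixture of the three grid laws, and $\pi^{\mu,\nu}\ge\pi/2$. A *wide tree* with parameters $(\mu,\nu)$ draws its $p$ grids independently from this mixture.

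**A cubic polynomial.** With sums over ordered tuples of distinct indices, define

$$H_i=p^{-i/2}\sum e_1(z_{j_1})\cdots e_1(z_{j_i})\quad(i=1,2,3),\qquad H_*=p^{-1}\sum e_1(z_{j_1})e_2(z_{j_2}).$$

Put $\ell_0=H_3-3H_1$ and $Z=48/H_3(\mathbf 0)$. Then $Z$ is positive and of order $p^{-3/2}$. We will take $\ell=\ell_0/Z$.

Each $H$ is a polynomial in normalized sums of bounded variables. For example,

$$H_3=H_1^3-3H_1\,p^{-1}\sum_je_1(z_j)^2+2p^{-3/2}\sum_je_1(z_j)^3 .$$

Let $S\sim N(\mu,1)$ and $S'\sim N(\nu,1)$ be independent. For a wide tree, the central limit theorem gives, with convergence of all moments as $p\to\infty$,

$$(H_1,H_2,H_3,H_*)\to(S,\ S^2-1,\ S^3-3S,\ SS').$$

Write $\ell_0=A_0+p^{-1/2}e_1(z_1)A_1$, where $A_0$ and $A_1$ do not involve $z_1$. When $z_2,\dots,z_p$ are i.i.d. from $\pi^{\mu,\nu}$,

$$EA_0\to L(\mu):=\mu^3-3\mu,\qquad EA_1=3\Big(\frac{(p-1)(p-2)}{p^2}\mu^2-1\Big)\to L'(\mu).$$

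**Thin trees.** The two roots of $EA_1$ tend to $\pm1$, and at these roots $EA_0\to\mp2$. For each $i$, let $\mu_i$ be the root at which $EA_0$ has the sign of $c_i$. Call this value of $EA_0$ $\alpha_i$.

A *thin tree* of type $i$ uses the grid with $b=a_ih$ on one uniformly chosen coordinate, and uses $\pi^{\mu_i,0}$ on the others. Give it mass $pZc_i/\alpha_i$, which is positive and $O(p^{-1/2})$. The trees in which coordinate 1 is thin then contribute exactly $Z\omega$ to the first marginal of $\ell_0\,dQ$.

**Wide trees.** Let $J$ indicate that coordinate 1 is not thin. To each type of tree, with parameters $(\mu,\nu)$, associate the vector

$$\Xi=\big((1,\mu,\nu)\,E[JA_0],\ (1,\mu,\nu)\,E[JA_1],\ E[\ell_0H_2],\ E[\ell_0H_*],\ E[\ell_0H_3]\big)\in\mathbb R^9 .$$

We seek masses for the wide trees such that the sum of these vectors over all types, weighted by mass, equals

$$\big(0,0,0,0,0,0,\ ZH_2(\mathbf 0),\ ZH_*(\mathbf 0),\ 48\big).\tag{11}$$

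This target is within $O(p^{-1/2})$ of $\xi=(0,\dots,0,48)$. Changing one bounded coordinate leaves the moments of the normalized sums bounded. So the thin trees contribute $O(p^{-1/2})$ to the weighted sum, uniformly in $h$.

For a wide tree, $\Xi$ converges as $p\to\infty$ to

$$\Xi_\infty(\mu,\nu)=(L,\ \mu L,\ \nu L,\ L',\ \mu L',\ \nu L',\ F_2,\ \nu F_1,\ F_3).$$

Here $F_1,F_2,F_3$ are the expectations of $S^3-6S$ multiplied by $S$, $S^2-1$ and $S^3-3S$, respectively. They are polynomials in $\mu$ of degrees $4$, $5$ and $6$. Comparing degrees and using $\mu L'-3L=6\mu$, we see that the nine entries and the constant $1$ are linearly independent.

Now let $\mu$ and $\nu$ be independent standard normal variables. Then $S\sim N(0,2)$, whose monic cubic orthogonal polynomial is $S^3-6S$, with squared norm $3!\,2^3=48$. Also $L$, $\mu L$, $L'$ and $\mu L'$ have mean zero. Hence $E\,\Xi_\infty=\xi$.

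The mean of a random vector that is not confined to a hyperplane lies in the interior of the convex hull of its range. So $\xi$ is interior to the convex hull of the values of $\Xi_\infty$ at finitely many parameter pairs. For large $p$, the convex hull of the corresponding vectors $\Xi$ still contains a fixed ball around $\xi$. Thus, for $p\ge p_0(\beta,\eta)$ and all small $h$, we can attain (11) with wide trees of total mass one.

**Applying Lemma 2.** The part of the first marginal of $\ell_0\,dQ$ in which coordinate 1 is not thin is the sum, weighted by mass, of

$$\big(E[JA_0]+p^{-1/2}e_1(t)\,E[JA_1]\big)\,\pi^{\mu,\nu}(dt).$$

Since $\pi^{\mu,\nu}$ is affine in $(\mu,\nu)$, the first six equations in (11) make this sum vanish. Every one-dimensional marginal of $\ell\,dQ$ is therefore $\omega$. By (10), condition (b) holds for additive functions.

By exchangeability, the last three equations in (11) give $Q(\ell F)=F(\mathbf 0)$ for the products $e_1e_1$, $e_1e_2$ and $e_1e_1e_1$ in distinct coordinates. Together with the univariate cubics, these products span $\mathcal P_3$. This proves (b).

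Condition (a) follows from $Q\ge2^{-p}\pi^{\otimes p}$. Every leaf containing a point of $[\eta,1-\eta]^p$ has volume at least $ch$, so (c) holds with $r=r'=1$. The conditioning in Lemma 2 is then vacuous, and the same forest serves all these test points. ∎
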